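# Predictability of Hölder Gaussian random fields: a log-log criterion, error rates, and application to texture inpainting

Claude

*Autonomous unpublished manuscript*

**Abstract** We study whether an occluded part of a rough Gaussian texture can be recovered from the rest of a bounded image. For a planar anisotropic fractional Brownian field whose topothesy function $\tau$ is piecewise monotone, we prove a dichotomy which does not involve the Hurst function. If $\int\log(1+\log^+(1/\tau))$ diverges, every bounded hole is exactly determined by an arbitrarily thin collar around it. If it converges, no point is determined by a compact set that does not contain it. We then consider the self-similar fields of this class, possibly perturbed by a smoother isotropic component. We bound the optimal inpainting error in a small circular hole from above and below, uniformly in the hole radius and the pixel size. The bounds match up to constant factors in the error and in the radius, however fast $\tau$ vanishes. Both results hold in every dimension $d\ge2$ under a regularity condition on the zeros of $\tau$.

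**Keywords** Hölder regularity · anisotropy · topothesy · kriging · inpainting · local nondeterminism · quasi-analyticity

## 1 Introduction

Rough image textures are commonly modelled by Gaussian fields whose realizations are Hölder continuous but not differentiable. The anisotropic fractional Brownian fields (AFBF) of Bonami and Estrade (2003) are a reference class. Their spectral density is specified by two functions of the direction, the Hurst function and the topothesy. Richard (2017) extended the topothesy to a wider class of fields, showed that it describes correlations at high frequencies, and estimated it. Among the uses of this description, he proposed the inpainting of occluded parts of an image.

For a Gaussian model, the optimal inpainting method is kriging, which has been applied to textures by Galerne and Leclaire (2017). However, it is not known how much of an anisotropic texture kriging can restore. If the Hölder index is $H$, copying one boundary value into a hole of radius $r$ gives an error of order $r^H$. For the isotropic field, no method improves on this order (Pitt, 1978). This property, called strong local nondeterminism, has been extended under conditions that bound the spectrum from below in every direction (Xiao, 2006; Luan and Xiao, 2012). These conditions fail when the topothesy has zeros, as it does in the usual models of oriented textures (Biermé et al., 2015).

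In the opposite direction, zeros of the spectrum can make interpolation exact. This goes back to Kolmogorov (1941), and has been developed under the name of maximal rigidity by Ghosh and Lebowitz (2018) and Lachièze-Rey (2024, 2025). These works mainly concern observations on unbounded sets, whereas an image is bounded. For bounded observations, one extreme case is known in substance. If the spectrum misses an open cone, exact recovery follows from the microlocal form of Holmgren's theorem (Hörmander, 1990, Section 8.5); see also the remark on cones in Lachièze-Rey (2025, Section 5). To our knowledge, neither the threshold between the two behaviours nor the size of the error between them has been determined.

In a first part, we locate the threshold for topothesies whose zeros have a regular profile. This class contains all piecewise monotone topothesies in the plane. The criterion involves neither $1/\tau$, as in Kolmogorov's theorem, nor $\log\tau$, as in Szegő's prediction theorem. It is the integrability of $\log\log(1/\tau)$ near the zeros, a condition of the type introduced by Levinson (1940) for normal families of analytic functions.

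In a second part, we take a constant Hurst function, allow a smoother isotropic remainder, and evaluate the error in a small hole of a continuous or digital image. A single formula covers all profiles. For instance, let the field be self-similar.

- If the topothesy vanishes like $\exp(-\alpha^{-a})$ at angular distance $\alpha$ from one direction, the error in a continuous image is of order $(r^{1+a}\log(1/r))^H$.
- If it vanishes on a cap of directions and the pixel size is $1/N$, the error is of order $(r/\log(rN))^H$.

We conclude with consequences for local nondeterminism and for some non-constant Hurst functions. Proofs are gathered in the appendix.

## 2 Theoretical Framework

### 2.1 Hölder Fields

Let $d\geq2$. We denote by $S$ the unit sphere of $\mathbb R^d$, by $\mu$ its uniform probability measure, and by $B_r$ the closed ball of centre $0$ and radius $r$. A cap of radius $\alpha$ is a set $\{\theta\in S:|\theta-e|<\alpha\}$ with $e\in S$. Functions on $S$ are extended to $\mathbb R^d\setminus\{0\}$ as functions of the direction. We write $X\asymp Y$ when $C^{-1}Y\le X\le CY$ for a constant $C$.

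An *increment* is a compactly supported complex measure $\lambda$ with total mass zero. We put $\hat\lambda(w)=\int e^{-i\langle w,x\rangle}d\lambda(x)$. Throughout, $Z$ is a real, centred, mean-square continuous Gaussian field with stationary increments and spectral density $f$. Thus $f$ is even, $\int\min(1,|w|^2)f(w)dw<\infty$, and every increment satisfies
$$\mathbb E\Big|\int Z\,d\lambda\Big|^2=\int|\hat\lambda(w)|^2f(w)\,dw=:\|\lambda\|_f^2 .$$

A *topothesy* is an even, bounded, measurable function $\tau:S\to[0,\infty)$ which is not almost everywhere zero. An AFBF has the density
$$f(w)=\tau(w)|w|^{-2\eta(w)-d},\tag{1}$$
where the Hurst function $\eta$ is even and measurable, with values in a compact subset of $(0,1)$.

### 2.2 Inpainting Error

**Definition 1** The error of inpainting at $x$ from a non-empty set $F$ is
$$\sigma(x,F)=\inf\Big\{\Big\|\delta_x-\sum_{j=1}^n a_j\delta_{x_j}\Big\|_f:\ n\ge1,\ x_j\in F,\ a_j\in\mathbb R,\ \sum_j a_j=1\Big\}.\tag{2}$$

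This is the error of ordinary kriging. For $x_0\in F$, its square is the conditional variance of $Z(x)-Z(x_0)$ given the increments of $Z$ on $F$. Hence no non-linear function of these increments does better. The error is a non-decreasing function of $f$.

### 2.3 Profile of a Topothesy

We describe the zeros of $\tau$ by the order $M(\alpha)$ of $\log(1/\tau)$ at the angular scale $\alpha$.

**Definition 2** A *profile* is a non-increasing function $M:(0,\infty)\to[1,\infty]$ equal to $1$ on $[1,\infty)$. A topothesy $\tau$ *has profile* $M$ if the following conditions hold for some $\kappa\in(0,1/2]$.

(P1) There are finitely many orthonormal pairs $(e_i,e_i')$ such that, for each $\alpha\in(0,1)$, we have $\tau\le\kappa^{-1}e^{-M(\alpha)}$ almost everywhere on at least one of the wedges
$$\mathcal W_i(\alpha)=\{t(e_i+a(e_i'+z)):\ t\neq0,\ 0<a<\kappa\alpha,\ z\perp e_i,\ |z|<\kappa\}.$$

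(P2) We have $\tau\geq\kappa$ on some cap, and there are finitely many $\theta_j\in S$ such that, almost everywhere,
$$\tau(\theta)\geq\kappa\, e^{-M(\kappa\rho(\theta))},\qquad \rho(\theta)=\min_j|\langle\theta,\theta_j\rangle|.$$

The wedges allow $\tau$ to be small on only one side of a zero.

**Proposition 1** *A topothesy $\tau$ has profile $M$ in each of the following cases.*

*(i) $d=2$, the circle can be cut into finitely many arcs on which $\tau$ is monotone, and $M$ is the decreasing rearrangement of $1+\log^+(1/\tau)$:*
$$M(\alpha)=\inf\{y\geq1:\mu(\tau<e^{1-y})\le\alpha\}.\tag{3}$$

*(ii) $\tau(\theta)=e^{-M(\operatorname{dist}(\theta,\Sigma))}$ for a profile $M$ and a non-empty symmetric set $\Sigma\subset S$ contained in finitely many linear hyperplanes, and $\tau$ is bounded away from zero on some cap.*

*(iii) $\tau$ vanishes on a cap and is bounded away from zero on another one, and $M=\infty$ on $(0,1)$.*

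To a profile, we associate its Legendre transform
$$\omega(t)=\inf_{\alpha>0}\,(t\alpha+M(\alpha)),\qquad t\geq0 .\tag{4}$$
It is continuous, concave and non-decreasing, and $1\le\omega(t)\le1+t$.

## 3 Inpainting from a Bounded Image

### 3.1 Exact Inpainting

**Theorem 1** *Let $\tau$ be a topothesy with profile $M$. Assume that, for some $A,C\geq1$,*
$$C^{-1}\tau(w)|w|^{-d-2}\le f(w)\le C\tau(w)\qquad\text{for }|w|>A.\tag{5}$$

*(i) If $\int_0^1\log M(\alpha)\,d\alpha=\infty$, then $\sigma(x,U\setminus K)=0$ for every compact set $K$, every open set $U\supset K$ and every $x\in K$.*

*(ii) If $\int_0^1\log M(\alpha)\,d\alpha<\infty$, then $\sigma(x,F)>0$ for every non-empty compact set $F$ and every $x\notin F$.*

*When $d=2$, the conclusion of (ii) also holds for any topothesy, with or without a profile, which satisfies (5) and*
$$\int_S\log\big(1+\log^+(1/\tau)\big)\,d\mu<\infty.\tag{6}$$

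Every AFBF satisfies (5). For the profile (3), the integral of $\log M$ over $(0,1)$ equals the integral in (6). This gives the following characterization.

**Corollary 1** *Let $Z$ be a planar AFBF with a piecewise monotone topothesy and any Hurst function. Let $K$ be a compact subset of a bounded open set $U$, and $x$ an interior point of $K$. Then $\sigma(x,U\setminus K)=0$ if and only if the integral in (6) diverges.*

By mean-square continuity, $\sigma(x,U\setminus K)$ is the limit as $N\to\infty$ of the errors from the pixels $(U\setminus K)\cap N^{-1}\mathbb Z^d$. So Corollary 1 also tells when the inpainting of a fixed hole is consistent as the resolution increases.

*Example 1* Let $\tau$ be as in Proposition 1 (ii), with $\tau=\exp(-\exp(\alpha^{-a}))$ at small distances $\alpha$ from $\Sigma$. It is positive almost everywhere. In a bounded image, holes are exactly recoverable if and only if $a\geq1$.

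### 3.2 Order of the Error

Let $H\in(0,1)$ and $g(w)=\tau(w)|w|^{-2H-d}$. We consider two models.

(a) $f\asymp g$ on $\mathbb R^d$.

(b) $f(w)\asymp g(w)+|w|^{-2H-d-\gamma}$ for $|w|>A$, for some $\gamma>0$ and $A\ge1$.

Model (a) contains the self-similar AFBF. Model (b) adds a remainder of the size allowed by Richard (2017), and leaves the low frequencies free.

We observe the field on
$$F_{r,N}=\{x\in N^{-1}\mathbb Z^d:\ r\le|x|\le1\},\qquad 3/r\le N\le\infty,$$
where $F_{r,\infty}$ is the whole annulus. We set
$$L=\log(rN)\ \text{ in model (a)},\qquad L=\log\min(rN,1/r)\ \text{ in model (b)}.$$
Let $\omega_L=\min(\omega,L)$. For $s>0$, let $T_L(s)$ be the unique solution of
$$\int_{T_L(s)}^\infty\frac{\omega_L(t)}{t^2}\,dt=s,\tag{7}$$
with $T_L(s)=\infty$ if the integral diverges at infinity. We define the *gain*
$$k_L(r)=\sup_{r\le s\le1/2}\frac{s\,T_L(s)}{\log(1/s)}.\tag{8}$$

**Theorem 2** *Let $\tau$ be a topothesy with profile $M$, and let $f$ follow model (a) or (b). There exist $C\geq1$ and $r_0\in(0,1/(3C)]$ such that, for all $0<r\le r_0$ and $N\in[3/r,\infty]$,*
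$$\frac1C\Big(\frac r{k_L(r/C)}\Big)^H\le\sigma(0,F_{r,N})\le\sup_{|x|\le r}\sigma(x,F_{r,N})\le C\Big(\frac r{k_L(Cr)}\Big)^H.\tag{9}$$

In other words, inpainting restores details down to a size of about $r/k_L$. Pixelation and the isotropic remainder act in the same way: they truncate the profile at the level $L$.

## 4 An Application to Texture Models

We first compute the gain for the usual kinds of zeros.

**Corollary 2** *Under the assumptions of Theorem 2, we have $\sigma(0,F_{r,N})\asymp(r/k)^H$ in the following cases, uniformly in small $r$ and in $N\in[3/r,\infty]$.*

| Profile as $\alpha\to0$ | Gain $k$ |
|---|---|
| $M(\alpha)=O(\log(1/\alpha))$ | $1$ |
| $M(\alpha)\asymp\log^b(1/\alpha)$, $b>1$ | $\min\big(\log(1/r),\,L^{1/b}\big)^{b-1}$ |
| $M(\alpha)\asymp\alpha^{-a}$, $a>0$ | $X/\log(1+X)$, where $X=\min(r^{-a},L)$ |
| $M(\alpha)=\infty$ near $0$ | $L$ |

*Moreover, if $\log M(\alpha)\asymp\alpha^{-a}$ with $0<a<1$, then in model (a),*
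$$-\log\sigma(0,F_{r,\infty})\asymp r^{-a/(1-a)}.$$

The last row covers the elementary fields of Biermé et al. (2015), whose topothesy is the indicator of a proper double sector. Their holes are exactly recoverable from a continuous image, but the error from pixels decreases only like $(\log N)^{-H}$.

This row also shows when such a field can stand in for a perturbed field with the same asymptotic topothesy. The errors in models (a) and (b) have the same order if and only if $\log N=O(\log(1/r))$. At finer resolutions, the unperturbed model understates the error by an unbounded factor.

Next, we characterize strong local nondeterminism, in its increment form.

**Corollary 3** *Let $f=g$, where $\tau$ has profile $M$. If $M(\alpha)=O(\log(1/\alpha))$, then $\sigma(0,F_{r,\infty})\asymp r^H$ as $r\to0$. Otherwise, $\sigma(0,F_{r,\infty})=o(r^H)$, and $\sigma(x,\{|y|\geq1\})=0$ for all $x\in B_1$.*

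For the profile (3), the first case occurs exactly when some negative power of $\tau$ is integrable. So the boundedness of the image matters. If $\tau$ vanishes like $e^{-1/\alpha}$, a ball is determined by its whole exterior, but by no bounded part of it.

Finally, the Hurst function alone can produce a logarithmic gain.

**Corollary 4** *Let $Z$ be an AFBF whose topothesy is bounded away from zero. Assume that $\eta\geq H$ everywhere, that $\eta=H$ on a cap, and that $\inf\eta>H$ on another cap. Then, uniformly in small $r$ and in $N\in[3/r,\infty]$,*
$$\sigma(0,F_{r,N})\asymp\Big(\frac r{\log\min(rN,1/r)}\Big)^H.$$

## 5 Discussion

The Hölder index of a texture is set by the directions in which the spectrum is largest. We have shown that the gain of inpainting is set by those in which it is smallest. For topothesies with a profile, we obtained a criterion for exact recovery, and two-sided error bounds in models (a) and (b).

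The gain depends on the zeros of $\tau$ on a logarithmic scale. An estimate of $\tau$ which is only accurate in $L^2$ therefore does not determine it. On the other hand, kriging weights computed from any density comparable to $f$ attain the optimal order of error.

Several questions remain open. For an arbitrary planar topothesy, we proved that (6) prevents exact recovery, but our converse requires a profile. We did not compute sharp constants, and the two sides of (9) need not be comparable when the gain varies very fast with $r$. We also did not treat intrinsic fields of higher order.

## A Proofs

Positive constants $c,C$ may change from line to line, and never depend on $r$, $N$ or $L$. The pairing $\langle\cdot,\cdot\rangle$ is extended bilinearly to $\mathbb C^d$. A bounded function *has band* $b$ if its distributional Fourier transform is supported in $B_b$. Bands add under products and are preserved by bounded pointwise limits.

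We use two published results.

**(F1)** (Koosis, 1988, Chapter III.) If $\Phi$ is bounded and continuous on the closed upper half-plane and holomorphic inside, then $\log|\Phi|$ is at most the Poisson integral of its boundary values. In particular, $\Phi\equiv0$ if $\int\log|\Phi(t)|(1+t^2)^{-1}dt=-\infty$.

**(F2)** (Kovrijkine, 2001, Theorem 3.) Let $\Psi\in L^2(\mathbb R^d)$ have band $b$. If $E$ fills at least a proportion $\vartheta>0$ of every axis-parallel cube of side $a$, then $\|\Psi\|_2\le e^{C(1+ab)}\|\Psi\|_{L^2(E)}$, where $C$ depends only on $d$ and $\vartheta$.

Several devices below are classical. Lemma 1 is a standard property of the Legendre transform (Koosis, 1988). The cut-offs in Lemma 3 are those of Ehrenpreis (Hörmander, 1990, Section 1.4), and their use is in the spirit of quasi-analytic versions of Holmgren's theorem (Hörmander, 1993). Lemma 5 combines an infinite product as in Ingham (1934) with flat polynomials like those of Daubechies (1988). Lower bounds by compactly supported test functions go back to Pitt (1978).

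### A.1 Preliminaries

*Proof (Proposition 1)* (i) Let $m$ be the number of arcs and $Y=1+\log^+(1/\tau)$. For $\alpha<1$, we have $\mu(Y\geq M(\alpha))\geq\alpha$. By monotonicity, $Y\geq M(\alpha)$ on an arc of measure at least $\alpha/m$ adjacent to an endpoint of the subdivision. Since $\tau$ is even and bounded, (P1) holds for small $\kappa$, the pairs being the endpoints with their two unit tangents.

Take for $\theta_j$ unit vectors orthogonal to the endpoints. A direction $\theta$ is at angular distance at least $\rho(\theta)$ from all endpoints. Hence $Y\geq Y(\theta)$ on an arc of measure at least $\rho(\theta)/2\pi$, so $Y(\theta)\le M(\kappa\rho(\theta))$ when $\kappa<1/2\pi$ and $\rho(\theta)>0$. Monotonicity also gives a cap on which $\tau$ is bounded away from zero.

(ii) Take one pair with $e_1\in\Sigma$. The directions of $\mathcal W_1(\alpha)$ are within $\alpha$ of $\pm e_1$, which gives (P1). Taking for $\theta_j$ the normals to the hyperplanes, we have $\operatorname{dist}(\theta,\Sigma)\geq\rho(\theta)$, which gives (P2).

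(iii) Take $e_1$ in the cap where $\tau$ vanishes, and $\kappa$ small. ∎

**Lemma 1** *Let $M$ be a profile. For $t\geq1$, let $\Delta(t)\le1$ be the length of the interval $\{\alpha>0:M(\alpha)>t\alpha\}$. Then $t\Delta(t)\le\omega(t)\le2t\Delta(t)$. The integrals $\int_1^\infty\omega(t)t^{-2}dt$ and $\int_0^1\log M$ converge or diverge together.*

*Proof* If $\alpha<\Delta(t)$, then $M(\alpha)\geq t\Delta(t)$ by monotonicity. If $\alpha\geq\Delta(t)$, then $t\alpha\geq t\Delta(t)$. If $\alpha>\Delta(t)$, then $t\alpha+M(\alpha)\le2t\alpha$. This proves the inequalities. By Fubini's theorem, $\int_1^\infty\Delta(t)\,dt/t=\int_0^1\log(M(\alpha)/\alpha)\,d\alpha$. ∎

**Lemma 2** *If $\sigma(x,F)>0$, there is a continuous function $u$ which vanishes on $F$, with $u(x)=\sigma(x,F)$ and $|\int u\,d\lambda|\le\|\lambda\|_f$ for every increment $\lambda$.*

*Proof* Fix $x_0\in F$. Let $\varepsilon$ be the component of $Z(x)-Z(x_0)$ orthogonal to the increments of $Z$ on $F$. Take $u(y)=\mathbb E[\varepsilon(Z(y)-Z(x_0))]/\sigma(x,F)$. ∎

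### A.2 Upper Bounds

Assume (P1). Let $I_i$ be the set of $\alpha\in(0,1)$ for which the bound holds on $\mathcal W_i(\alpha)$, and discard the indices with $I_i=\emptyset$. For $t>0$, put
$$m_i(t)=\sup_{\alpha\in I_i}\min(t\alpha,M(\alpha)).$$
The function $m_i$ is non-decreasing, and $m_i(t)/t$ is non-increasing and at most $1$. By Lemma 1,
$$\max_im_i(t)\geq t\Delta(t)\geq\omega(t)/2\qquad(t\geq1).\tag{10}$$

**Lemma 3** *Assume (P1), and $f\le C\tau$ for $|w|>A\geq1$. Let $K$ be compact, $b>0$, and let the closed $b$-neighbourhood $K_b$ of $K$ lie in $B_R$. Let $t>0$ and $4A/\kappa\le y\le\kappa m_i(t)/4$. Let $\zeta\in\mathbb C^d$ have its real part within $\kappa y/2$ of one of the points $\pm(te_i+ye_i')$.*

*Then there is an increment $\lambda$ supported in $K_b$, with a density equal to $e^{-i\langle\zeta,x\rangle}$ on $K$, such that*
$$\|\lambda\|_f\le Ce^{R|\operatorname{Im}\zeta|-cy}.$$
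*If $\zeta$ is real, the density is bounded by $C$. The constants do not depend on $t$, $y$ or $\zeta$.*

*Proof* Choose $\alpha\in I_i$ with $\min(t\alpha,M(\alpha))\geq m_i(t)/2$. Then $a=y/t\le\kappa\alpha/2$. For $z=z_1e_i+z'$ with $z'\perp e_i$ and $|z|<\kappa a$,
$$e_i+ae_i'+z=(1+z_1)\Big(e_i+\frac a{1+z_1}\Big(e_i'+\frac{z'}a\Big)\Big)\in\mathcal W_i(\alpha).$$
So the wedge contains the open balls of radius $\kappa y$ around $\pm(te_i+ye'_i)$.

Put $\xi=\operatorname{Re}\zeta$ and $\ell=\kappa y/4\in[A,M(\alpha)]$. The open ball of radius $2\ell$ around $\xi$ lies in the wedge, hence does not contain $0$. Therefore $|\xi|\geq2\ell\geq1$, and $f(w)\le Ce^{-\ell}$ for $|w-\xi|<\ell$.

For an integer $n\ge0$, let $\chi$ be the convolution of the indicator of $K_{b/2}$, a fixed smooth probability density supported in $B_{b/8}$, and $n$ uniform densities on the centred cube of half-side $b/(4n\sqrt d)$. Then $\chi=1$ near $K$, $\chi$ is supported in $K_b$, and $|\chi|+|\nabla\chi|\le C$. Moreover, with constants independent of $n$,
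$$|\hat\chi(z)|\le Ce^{R|\operatorname{Im}z|}(1+|z|)^{-d-1}\min(1,C_0n/|z|)^n,\qquad z\in\mathbb C^d.$$
Take $n=\lfloor\ell/(eC_0)\rfloor$, so that the last factor is at most $Ce^{-c\ell}$ for $|z|\geq\ell$. With $\theta=\xi/|\xi|$, set
$$d\lambda=\frac i{\langle\zeta,\theta\rangle}\,\partial_\theta\big(\chi(x)e^{-i\langle\zeta,x\rangle}\big)\,dx .$$
This is an increment with the required support and density.

We have $|\langle\zeta,\theta\rangle|\geq|\xi|$ and $|w|/|\xi|\le\min(1,|w|)(1+|w-\xi|)$. Hence
$$|\hat\lambda(-w)|\le Ce^{R|\operatorname{Im}\zeta|}\min(1,|w|)(1+|w-\xi|)^{-d},$$
with an additional factor $e^{-c\ell}$ when $|w-\xi|\geq\ell$. Integrate the square against the even function $f$. Use $f\le Ce^{-\ell}$ for $|w-\xi|<\ell$, and $\int\min(1,|w|^2)f<\infty$ elsewhere. ∎

*Proof (Theorem 1 (i))* Suppose that $\sigma(x,U\setminus K)>0$. Take $u$ from Lemma 2 and put $v=u\mathbf 1_K$. Choose $b$ and $R$ with $K_b\subset U\cap B_R$. The increments of Lemma 3 satisfy $\int u\,d\lambda=\hat v(\zeta)$. So, for the points $\zeta$ of that lemma,
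$$|\hat v(\zeta)|\le Ce^{R|\operatorname{Im}\zeta|-cy}.\tag{11}$$

This bound gives no decay on the axis $\mathbb Re_i$, so we restrict $\hat v$ to a holomorphic curve which follows the wedges. By (10) and Lemma 1, we can fix $i$ with $\int_1^\infty m_i(t)t^{-2}dt=\infty$. The sequence $d_j=2^{-j}m_i(2^j)$ is non-increasing; let $d_\infty$ be its limit. For $\operatorname{Im}z\geq0$, define
$$h(z)=\frac\kappa{12}\Big(d_\infty z+\sum_{j\geq0}(d_j-d_{j+1})\frac z{1-i2^{-j}z}\Big).$$
The denominators have modulus at least $1$, so the series converges locally uniformly. Each term has a non-negative imaginary part, and $h(0)=0$.

On the real axis, $\operatorname{Re}h$ is odd, and the real part of $t/(1-i2^{-j}t)$ is $t/(1+4^{-j}t^2)$. Let $t>0$, and consider the real part of the bracket.

- The first term and the terms with $2^j\geq t$ contribute at most $m_i(t)$. For $t\geq1$, they contribute at least $m_i(2t)/4$.
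- The terms with $2^j<t$ contribute at most $\sum_{2^j<t} m_i(2^j)2^j/t\le2m_i(t)$.

Consequently,
$$0\le\operatorname{Re}h(t)\le\kappa m_i(t)/4\quad(t>0),\qquad\operatorname{Re}h(t)\geq\kappa m_i(t)/48\quad(t\geq1).$$

Fix $\xi\in B_1$ and put
$$\Phi(z)=\hat v\big(\xi+ze_i+h(z)e_i'\big)\,e^{iR(z+h(z))}.$$
This function is bounded on the upper half-plane, since $v$ is supported in $B_R$ and $\operatorname{Im}h\ge0$. For real $t$, apply (11) with $y=|\operatorname{Re}h(t)|$ when $y\geq4A/\kappa$, and boundedness otherwise. We obtain $|\Phi(t)|\le Ce^{-c\,m_i(|t|)}$ for $|t|\geq1$.

By (F1), $\Phi\equiv0$, so $\hat v(\xi)=\Phi(0)=0$. The entire function $\hat v$ thus vanishes on $B_1$, and $v=0$ almost everywhere. By continuity, $u=0$ on $U$, which contradicts $u(x)>0$. ∎

**Lemma 4** *Let $V$ be entire on $\mathbb C^d$ with $|V(\zeta)|\le e^{2q|\operatorname{Im}\zeta|}$. Assume that $\log|V|\le-D\le0$ on a real ball of radius $a$. Then, on the concentric real ball of radius $b\geq a$,*
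$$\log|V|\le8qb-D/\log(8b/a).$$

*Proof* Let $\xi_0$ be the centre and $\theta\in S$. The function $z\mapsto\log|V(\xi_0+\frac a2(z+z^{-1})\theta)|$ is subharmonic. It is at most $-D$ on $|z|=1$, and at most $8qb$ on $|z|=8b/a$. The points $\xi_0+s\theta$ with $a\le s\le b$ correspond to $1\le z\le2b/a$. The three-circle inequality concludes. ∎

*Proof (Theorem 2, upper bound)* If the integral in (7) diverges, then $N=\infty$, and the result follows from Lemma 1 and Theorem 1 (i). So assume that it converges. Let $|x|\le r$ with $\sigma(x,F_{r,N})>0$, and take $u$ from Lemma 2.

*Step 1: rescaling.* Let $q\in[r,q_0]$, where $q_0\le1/8$ is a small constant. Put $R=r/q\le1$ and $\tilde u(y)=R^{-H}u(Ry)$.

Since $\|\delta_y-\delta_{y'}\|_f\le C|y-y'|^H$ on $B_1$, the function $\tilde u$ is $H$-Hölder on $B_1$ with constant $C$. For small $r_0$, every point of $F_{r,\infty}$ is within $C/N$ of $F_{r,N}$. Hence
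$$|\tilde u(y)|\le C(NR)^{-H}\le Cq^He^{-HL}\qquad(q\le|y|\le1).\tag{12}$$

We claim that every increment $\lambda$ supported in $B_1$, with total variation $|\lambda|$, satisfies
$$\Big|\int\tilde u\,d\lambda\Big|\le C\|\lambda\|_g+Cq^{-1}e^{-cL}|\lambda|.\tag{13}$$
In model (a), this follows from the homogeneity of $g$, without the last term. In model (b), write $f\le Cg+f_0$, where $f_0=f$ on $B_A$ and $f_0=C|w|^{-2H-d-\gamma}$ elsewhere. We have $|\hat\lambda(Rw)|\le|\lambda|\min(1,R|w|)$ and, with $\gamma'=\min(\gamma,1-H)$,
$$R^{-2H}\int\min(1,R|w|)^2f_0(w)\,dw\le CR^{\gamma'}\le Cq^{-1}e^{-\gamma'L}.$$
This proves (13).

Let $v$ be the product of $\tilde u$ with a $(1/q)$-Lipschitz cut-off which takes values in $[0,1]$, equals $1$ on $B_q$, and vanishes outside $B_{2q}$. By (12), $|v|\le Cq^H$ and $v$ is $H$-Hölder on $\mathbb R^d$ with constant $C$. For a suitable $C$, the function $V=\hat v/(Cq^{d+H})$ satisfies $|V(\zeta)|\le e^{2q|\operatorname{Im}\zeta|}$.

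*Step 2: decay near an axis.* Write $m_i^L=\min(m_i,L)$. For $t>0$, let $y=\kappa m_i^L(t)/4$. Apply Lemma 3 to the density $g$, with $K=B_{1/2}$, $b=1/2$, $A=1$ and real $\zeta$. With (12) and (13), it gives
$$\log|V|\le C\log(1/q)-c\,m_i^L(t)$$
on the balls of radius $\kappa y/2$ around $\pm(te_i+ye_i')$. When $y<4/\kappa$, this bound holds because $|V|\le1$ on $\mathbb R^d$.

By Lemma 4, the same bound holds with other constants on the concentric balls of radius $2y$. Indeed, the additional term $16qy$ is absorbed when $q_0$ is small. These balls contain the balls of radius $y$ around $\pm te_i$. Using $|V|\le1$ when $|\xi|>y$, we get
$$\log|V(\xi+te_i)|\le C\log(1/q)+|\xi|-c\,m_i^L(|t|)\qquad(\xi\in\mathbb R^d,\ t\in\mathbb R\setminus\{0\}).\tag{14}$$

*Step 3: smallness near the origin.* Let $s\le1/2$ and $T=T_L(s)$. Since $\omega_L\geq1$, we have $T\geq1/s\geq2$. By (10), some index $i$ satisfies $\int_T^\infty m_i^L(t)t^{-2}dt\geq cs$.

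Apply (F1) to $V(\xi+ze_i)e^{\pm2iqz}$ in the two half-planes. For $|z|=T\le t$, the Poisson kernel is at least $|\operatorname{Im}z|/(4\pi t^2)$. So (14) yields, on the circle $|z|=T$,
$$\log|V(\xi+ze_i)|\le2qT+C\log(1/q)+|\xi|-cs|\operatorname{Im}z|.$$
Averaging this subharmonic function over the circle gives
$$\log|V(\xi)|\le C_1\log(1/q)+|\xi|+2qT-c_1sT.$$

Now fix $C_2=\max(4/c_1,1/q_0)$. For $s\in[C_2r,1/2]$, take $q=s/C_2$, and put
$$D=c_1sT/8,\qquad k=D/\log(1/q).$$
If $k\geq C_1$, the preceding bound shows that $\log|V|\le-D$ on $B_D$.

*Step 4: conclusion.* Suppose that $k\geq C_1$, and let $\Lambda=k/(32q)$. Then $\log|V|\le-k/4$ on $B_\Lambda$. This is clear if $\Lambda\le D$. Otherwise it follows from Lemma 4, because $8q\Lambda=k/4$ and $\log(8\Lambda/D)\le2\log(1/q)$.

Fix a Schwartz function $\varphi$ with integral $1$ and with $\hat\varphi$ supported in $B_1$. Put $\varphi_\Lambda=\Lambda^d\varphi(\Lambda\,\cdot)$. Then
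$$|v|\le|v-v*\varphi_\Lambda|+|v*\varphi_\Lambda|\le C\Lambda^{-H}+C\Lambda^dq^{d+H}e^{-k/4}\le C(q/k)^H.$$
If $k<C_1$, the same bound follows from $|v|\le Cq^H$. In both cases,
$$\sigma(x,F_{r,N})=R^Hv(x/R)\le C(r/k)^H .$$
Finally, $k\geq c\,sT_L(s)/\log(1/s)$. Optimizing over $s\in[C_2r,1/2]$ gives the upper bound in (9). ∎

### A.3 Lower Bounds

For $n\geq1$, let $Q_n(p)$ be the probability that a binomial variable with parameters $2n$ and $p$ is at least $n$. It is a polynomial of degree at most $2n$. Markov's inequality, applied to successes and to failures, and the union bound give
$$2p-1\le Q_n(p)\le\min\big(1,2p,(4p)^n\big)\qquad(0\le p\le1).\tag{15}$$

**Lemma 5** *There is $C_d\geq1$, depending only on $d$, with the following property. Let $\Omega:[0,\infty)\to[1,\infty)$ be concave and non-decreasing, let $T>0$, and assume that $J=\int_T^\infty\Omega(t)t^{-2}dt<\infty$. Then there is a continuous function $G:\mathbb R^d\to[0,1]$ with band $C_dJ$ such that $G(0)=1$, $G\geq1/2$ on $B_{T/C_d}$, and $G(\xi)\le e^{-\Omega(|\xi|)}$ for $|\xi|\geq T$.*

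*Proof* Fix a Schwartz function $\psi:\mathbb R^d\to[0,1]$ with finite band, such that $\psi(0)=1$ and $\psi\le1/(4e)$ for $|\xi|\geq1$. Let $n_j=\lceil\Omega(2^{j+1}T)\rceil\le3\Omega(2^jT)$, and
$$G(\xi)=\prod_{j\geq0}Q_{n_j}\big(\psi(\xi/(2^jT))\big).$$
By (15), the $j$th factor is at least $1-C|\xi|^2/(2^jT)^2$. This gives locally uniform convergence and the lower bound. For $2^jT\le|\xi|\le2^{j+1}T$, that factor is at most $e^{-n_j}$, which gives the upper bound. The band is at most $C\sum_jn_j/(2^jT)\le CJ$. ∎

The next lemma is where the boundedness of the image is used. It controls $\hat\lambda$ even in directions where the spectrum is almost zero.

**Lemma 6** *Let $\kappa'\in(0,1]$ and $A,R,\beta\geq1$. There is $\nu\geq1$, depending only on these numbers and on $d$, with the following property.*

*Let $M$ be a profile. Let $\phi:S\to[0,1]$ be measurable and satisfy $\phi\geq e^{-M(\kappa'\alpha)}$ on at least half of every cap of radius $\alpha\le1$. Let $T\geq\nu$ satisfy $\int_T^\infty\omega(t)t^{-2}dt\le1/\nu$. Then every complex measure $\lambda$ supported in $B_R$ satisfies, for all $\xi\in\mathbb R^d$,*
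$$|\hat\lambda(\xi)|\le t^\nu e^{\nu\omega(t)}I,\qquad\text{where }t=\max(|\xi|,T),\quad I^2=\int_{|w|>A}|\hat\lambda(w)|^2\Big(\frac{\phi(w)}{|w|}\Big)^\beta dw.$$

*Proof* The function $\Omega(t)=\omega(t)+\log(1+t)$ is concave and at least $1$, hence subadditive. Let $a\geq d$ be a constant to be chosen. Let $\xi_0$ maximize $|\hat\lambda(\xi)|e^{-a\Omega(|\xi|)}$, and put $t_0=\max(|\xi_0|,T)$.

Take $G$ from Lemma 5 for the weight $3a\Omega$ and the threshold $t_0$. Its band is at most $1$ if $\nu$ is large in terms of $a$. The function $\Psi(w)=\hat\lambda(w)G(w-\xi_0)$ then has band $R+1$. By maximality and subadditivity,
$$|\Psi(w)|\le|\hat\lambda(\xi_0)|e^{-2a\Omega(|w-\xi_0|)}\qquad(|w-\xi_0|\geq t_0).$$
Hence $\Psi\in L^2$ and, with constants independent of $a$,
$$|\hat\lambda(\xi_0)|=|\Psi(\xi_0)|\le C\|\Psi\|_2,\qquad\|\Psi\|_{L^2(|w|>2t_0)}\le C|\hat\lambda(\xi_0)|e^{-a\Omega(t_0)}.\tag{16}$$

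Choose $\alpha>0$ with $t_0\alpha+M(\alpha)\le2\omega(t_0)$. Put $\ell=A+6t_0\alpha/\kappa'\le C\omega(t_0)$, and
$$E=\{|w|>2t_0\}\cup\{|w|>A:\ \phi(w)\geq e^{-M(\alpha)}\}.$$
We claim that $E$ fills a proportion, depending only on $d$, of every cube of side $8\ell$.

Such a cube contains a ball of radius $\ell$ whose centre $z$ satisfies $|z|\geq3\ell$. If $|z|>2t_0+\ell$, this ball lies in $E$. Otherwise $|z|\le3t_0$. The ball then contains the points $s\theta$ such that $|s-|z||<\ell/2$ and $\theta$ lies in the cap of centre $z/|z|$ and radius $\ell/(2|z|)$. This radius belongs to $[\alpha/\kappa',1]$, so $\phi\geq e^{-M(\alpha)}$ on half of the cap. These points lie outside $B_A$ and fill a volume at least $c\ell^d$. The claim follows.

On $E\cap B_{2t_0}$, the $L^2$ norm of $\Psi$ is at most $(2t_0)^{\beta/2}e^{\beta\omega(t_0)}I$. So (F2) and (16) give
$$|\hat\lambda(\xi_0)|\le e^{C_3\Omega(t_0)}\big(I+|\hat\lambda(\xi_0)|e^{-a\Omega(t_0)}\big),$$
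where $C_3$ depends on neither $a$ nor $M$. Take $a=\max(d,C_3+1)$. The last term can then be absorbed on the left, and $|\hat\lambda(\xi_0)|\le2e^{a\Omega(t_0)}I$. By maximality, $|\hat\lambda(\xi)|\le2e^{a\Omega(T)+a\Omega(|\xi|)}I$ for all $\xi$. This gives the result for large $\nu$. ∎

If $\rho$ is as in (P2), the set $\{\rho<c\alpha\}$ occupies at most half of any cap of radius $\alpha\le1$, for a small constant $c$. Thus, for every profile $M$, Lemma 6 applies to $\phi=e^{-M(\kappa\rho)}$ with $\kappa'=c\kappa$.

*Proof (Theorem 1 (ii) and the last assertion)* Under (P2), take $\phi=e^{-M(\kappa\rho)}$.

For the last assertion, take $\phi=\min(1,\tau)$ and the profile (3). Then $\mu(\phi<e^{-M(\kappa'\alpha)})\le\kappa'\alpha$, while a cap of radius $\alpha\le1$ has measure at least $\alpha/\pi$. So Lemma 6 applies with $\kappa'=1/2\pi$.

By translation, assume that $x=0$. Let $F\subset B_R$, and let $\lambda$ be any measure appearing in (2). With $\beta=d+2$, Condition (5) gives $I\le C\|\lambda\|_f$. By Lemmas 1 and 6,
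$$|\hat\lambda(\xi)|\le Ce^{\nu\Omega(|\xi|)}\|\lambda\|_f,\qquad\Omega(t)=\omega(t)+\log(1+t).$$

Take $G$ from Lemma 5 for the weight $(\nu+d+1)\Omega$, with a threshold so large that its band is less than $\operatorname{dist}(0,F)$. The function $v(y)=\int e^{i\langle\xi,y\rangle}G(\xi)\,d\xi$ vanishes on $F$. Hence
$$0<v(0)=\int v\,d\lambda\le\int G|\hat\lambda|\le C\|\lambda\|_f ,$$
where $C$ does not depend on $\lambda$. ∎

We record one more inequality. The function $M_L=\min(M,L)$ is a profile whose Legendre transform is $\omega_L$. If $T=T_L(s)<\infty$, then $\omega_L(T)\le sT$ by (7). So some $\alpha$ satisfies $T\alpha+M_L(\alpha)<2sT$. This forces $\alpha<2s$, and therefore
$$M_L(2s)\le2sT_L(s).\tag{17}$$

*Proof (Theorem 2, lower bound)* We may assume that the integral in (7) converges. In model (a), set $\gamma=0$ and $A=1$. Put $\beta=2H+d+\gamma$ and $\phi=e^{-M_L(\kappa\rho)}$. Let $\Gamma$ be the open cone over a cap on which $\tau\geq\kappa$. Let $\lambda$ be any measure appearing in (2) for $x=0$ and $F=F_{r,N}$.

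*Step 1: an effective density.* Let $f_1(w)=r^{2H+d}(1+r|w|)^{-\beta}\phi(w)^\beta$. We claim that
$$\int_{|w|>A}|\hat\lambda(w)|^2\big(\mathbf 1_\Gamma(w)|w|^{-2H-d}+f_1(w)\big)\,dw\le C\|\lambda\|_f^2.\tag{18}$$
For $|w|>A$, the first weight is at most $Cf$. By (P2), so is $f_1$ in the directions where $M(\kappa\rho)\le L$. In the other directions, $\phi=e^{-L}$ with $L<\infty$, and there are two cases.

If $L=\log(1/r)$ in model (b), then $f_1\le|w|^{-\beta}\le Cf$ in these directions.

If $L=\log(rN)$, then $f_1\le N^{-2H-d}(1+|w|/N)^{-\beta}$ in these directions, and $\hat\lambda$ is $2\pi N$-periodic in each coordinate. Let $\Pi$ be the integral of $|\hat\lambda|^2$ over a period cube. Since $\beta>d$, these directions contribute at most $CN^{-2H-d}\Pi$. The cone $\Gamma$ contains a period cube on which $A<|w|\le CN$. Hence $N^{-2H-d}\Pi\le C\|\lambda\|_f^2$, and (18) is proved.

*Step 2: a directional filter.* There is a fixed Schwartz function $p:\mathbb R^d\to[0,1]$, with band $1$ and maximum $1$, such that
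$$p(\xi)\le C|\xi|^2\ \text{ on }\mathbb R^d,\qquad4p(\xi)\le(\kappa\rho(\xi)/4)^2\ \text{ outside }\Gamma.\tag{19}$$
To build it, let $P(\xi)=\prod_j\langle\xi,\theta_j\rangle^2$, so that $P(\xi)\le\rho(\xi)^2|\xi|^{\deg P}$. Choose $\theta\in\Gamma\cap S$ with $P(\theta)>0$, and a Schwartz function $\psi\geq0$ with band $1$ and $\psi(0)=1$. Put $p_b(\xi)=P(\xi)\psi(\xi-b\theta)$ for $b\ge1$.

Outside $\Gamma$, we have $|\xi-b\theta|\geq c(b+|\xi|)$, so $p_b\le C\rho^2/b$. On the other hand, $\max p_b\geq P(b\theta)\to\infty$. We take $p=p_b/\max p_b$ for a large fixed $b$.

*Step 3: the test function.* Let $\nu$ be given by Lemma 6 for $R=1$ and the profile $M_L$. It does not depend on $L$. Choose $C_4\geq1$ with $\{p\geq3/4\}\subset B_{C_4/C_d}$. Put $C_5=8(\beta+2\nu)$, $\epsilon=1/(2C_d\nu)$, and
$$n=\lceil C_5k_L(\epsilon r)\rceil,\qquad\Lambda=8n/r,\qquad T=\max\big(T_L(\epsilon r),C_4\Lambda\big).$$
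Since $sT_L(s)\geq1$, we have $k_L\geq1$ and $n\geq C_5$. Take $G$ from Lemma 5 for the weight $\nu\omega_L$ and the threshold $T$, and define
$$V(\xi)=Q_n\big(p(\xi/\Lambda)\big)\,G(\xi).$$
This function is integrable, with band at most $2n/\Lambda+C_d\nu\epsilon r=3r/4$. Its inverse Fourier transform therefore vanishes on $F_{r,N}$. By (15), $V\geq1/4$ on $\Lambda\{p\geq3/4\}$. As in the preceding proof,
$$c\Lambda^d\le\int V\le\int V|\hat\lambda|.\tag{20}$$

We also have $T\geq1/(\epsilon r)\geq\nu$ and $\int_T^\infty\omega_L(t)t^{-2}dt\le\epsilon r\le1/\nu$. For $r\le\epsilon$, Definition (8) gives
$$\omega_L(T)\le\epsilon rT\le\max\Big(\frac{2n}{C_5}\log\frac1r,\ 8C_4n\Big).$$
For small $r_0$, it follows that $\nu\omega_L(T)\le\frac n4\log(1/r)$ and $T\le Cn/r^2$. By (18), the quantity $I$ of Lemma 6 is at most $Cr^{-\beta}\|\lambda\|_f$. That lemma and the decay of $G$ now yield, for all $\xi$,
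$$G(\xi)|\hat\lambda(\xi)|\le Cn^\nu r^{-\beta-2\nu-n/4}(1+|\xi|/\Lambda)^\nu\|\lambda\|_f.\tag{21}$$

*Step 4: three frequency regions.* By (15), $Q_n(p)\le\sqrt{2p}\,\min(1,(4p)^{n/2})$. We split the last integral in (20), using each time the rapid decay of $p$.

First, let $\xi\in\Gamma$ and $|\xi|>A$. We have $\int V^2|\xi|^{2H+d}d\xi\le C\Lambda^{2H+2d}$. By the Cauchy–Schwarz inequality and (18), this region contributes at most $C\Lambda^{H+d}\|\lambda\|_f$.

Second, let $\xi\notin\Gamma$, $|\xi|>A$ and $s:=\kappa\rho(\xi)/2\geq r$. By (17) and (8), $\phi(\xi)^{-\beta}\le s^{-2\beta k_L(r)}\le s^{-2n}$. By (19), $V(\xi)^2\le2p(\xi/\Lambda)(s/2)^{2n}$. Hence
$$\frac{V(\xi)^2}{f_1(\xi)}\le2\cdot4^{-n}(8n)^\beta\Lambda^{2H+d}\,p(\xi/\Lambda)(1+|\xi|/\Lambda)^\beta.$$
The integral of the right side is at most $C\Lambda^{2H+2d}$. By (18), this region also contributes at most $C\Lambda^{H+d}\|\lambda\|_f$.

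In the remaining region, (19) gives $4p(\xi/\Lambda)\le Cr^2\le r$ for small $r_0$. By (21), its contribution is at most
$$C\Lambda^dn^\nu r^{n/4-\beta-2\nu}\|\lambda\|_f\le C\Lambda^dn^\nu r^{n/8}\|\lambda\|_f\le C\Lambda^d\|\lambda\|_f.$$

So (20) gives $\|\lambda\|_f\geq c\Lambda^{-H}\geq c\,(r/k_L(\epsilon r))^H$, which is the lower bound in (9). ∎

### A.4 Consequences

*Proof (Corollary 2)* In the first row, $\omega(t)\le C\log(e+t)$. Hence $sT_L(s)\le C\log(1/s)$ for $s\le1/2$, and $k_L\asymp1$.

In the second and third rows, Lemma 1 gives, for $t\ge1$, $\omega(t)\asymp\log^b(e+t)$ and $\omega(t)\asymp t^{a/(1+a)}$ respectively. In both cases, $\int_T^\infty\omega_L(t)t^{-2}dt\asymp\omega_L(T)/T$, uniformly in $T\geq1$ and $L\geq1$. Solving (7) gives, respectively,
$$sT_L(s)\asymp\min(\log^b(1/s),L),\qquad sT_L(s)\asymp\min(s^{-a},L).$$
Taking the supremum in (8) gives the stated gains.

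In the fourth row, $\omega(t)\geq\alpha_0t$ for some $\alpha_0>0$. Thus $sT_L(s)=L$ for $s\le\alpha_0$, and $sT_L(s)\le L$ for all $s$.

All four orders are unchanged when $r$ is multiplied by a constant at fixed $L$, so (9) concludes.

If $\log M(\alpha)\asymp\alpha^{-a}$ with $a<1$, then $\omega(t)\asymp t(\log t)^{-1/a}$ for large $t$. Hence $\log T_\infty(s)\asymp s^{-a/(1-a)}$ for small $s$, and we take logarithms in (9). ∎

*Proof (Corollary 3)* The first case is in Corollary 2. In the other case, (17) shows that the non-increasing function $k_\infty(r)$ tends to infinity as $r\to0$, or is infinite. So (9) gives $\sup_{|x|\le r}\sigma(x,F_{r,\infty})=o(r^H)$. For $x\in B_1$, self-similarity then yields
$$\sigma(x,\{1\le|y|\le1/r\})=r^{-H}\sigma(rx,F_{r,\infty})\to0.\qquad∎$$

*Proof (Corollary 4)* Let $D_1$ and $D_2$ be the unions of the first and second cap with their opposites. For some $\gamma>0$ and all $|w|>1$,
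$$c\big(\mathbf 1_{D_1}(w)|w|^{-2H-d}+|w|^{-2-d}\big)\le f(w)\le C\big(\mathbf 1_{S\setminus D_2}(w)|w|^{-2H-d}+|w|^{-2H-d-\gamma}\big).$$
Extend both bounds by $f$ on $B_1$. The two resulting densities follow model (b), with the profile of Proposition 1 (iii). The result follows from the last row of Corollary 2 and the monotonicity of $\sigma$ in $f$. ∎
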